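# PITMAN–YOR PROCESSES WITH PRESCRIBED LOG-CONCAVE MEAN DISTRIBUTIONS: EXISTENCE AND A SHARP THRESHOLD IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

Inversion formulae recover the base measure of a Dirichlet or Pitman–Yor process from the law of its mean, provided that a base measure exists. We study existence, for targets on $\mathbb R^d$ and Pitman–Yor processes with parameters $\sigma\in[0,1)$ and $\theta\ge0$. Every log-concave density, and every positive Lipschitz density on a convex body, is a mean density once $\sigma+\theta$ is small enough. An explicit functional of the target determines how small, up to a factor that is polynomial in $d$ for log-concave targets. As $d\to\infty$ there is a sharp threshold at $\sigma+\theta\sim d\,2^{-d-1}$: below it all log-concave densities are attained, and above it no uniform density on a centrally symmetric convex body is. For large $d$, no log-concave density is attained when $e^{-cd}\le\sigma+\theta\le cd$, with $c>0$ an absolute constant. The results transfer to mixture models, where they delimit how far joint prior information on several functionals can be encoded in a base measure.

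*MSC2020 subject classifications:* 60G57, 60E10, 62F15, 52A23.

*Keywords and phrases:* Dirichlet process, log-concave measure, Markov–Krein correspondence, Pitman–Yor process, prior elicitation, random mean.

## 1. Introduction

Let $(\omega_i)_{i\ge1}$ be random weights summing to one. Independently, let $(Z_i)_{i\ge1}$ be i.i.d. points of $\mathbb R^d$ with law $P_0$, the *base measure*. They define a discrete random probability measure and its mean vector,

$$\tilde P=\sum_{i\ge1}\omega_i\,\delta_{Z_i},\qquad M(\tilde P)=\sum_{i\ge1}\omega_iZ_i. \tag{1}$$

A vector $\int h\,d\tilde P$ of $d$ linear functionals of a random probability on any other space has the same form, with base measure $P_0\circ h^{-1}$.

The law of a scalar mean was found by Cifarelli and Regazzini (1990) for the Dirichlet process, by Regazzini, Lijoi and Prünster (2003) for normalized completely random measures, and by James, Lijoi and Prünster (2008) for the Pitman–Yor process. Transforms of mean vectors are due to Kerov and Tsilevich (2004). See Pitman (2018) for a survey.

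In the inverse problem a law $Q$ is given, and one looks for a base measure under which $M(\tilde P)\sim Q$. The motivation is prior elicitation, since information is usually available on a few functionals of the unknown distribution (Kessler, Hoff and Dunson, 2015). For the Dirichlet process on the line, uniqueness is due to Lijoi and Regazzini (2004), and inversion formulae to Romik (2004) and James, Roynette and Yor (2008). Gaffi, Lijoi and Prünster (2025), whose paper is our starting point, give formulae on a bounded interval for the Dirichlet, normalized stable and Pitman–Yor processes. They also observe that the answer need not be a probability measure: the uniform law on $[0,1]$ is not a Dirichlet mean distribution for concentrations in $(2,3)$. This raises the question of which targets can be attained, and for which parameters.

On the line there are partial answers for the Dirichlet process. The theory of generalized gamma convolutions supplies sufficient conditions for positive variables (Behme and Bondesson, 2017). Mergny (2026) uses universally prestarlike functions to show that the attainable laws are closed under convolution. For the Pitman–Yor process on the line, Dolera and Favaro (2026) characterize the attainable joint laws of mean and variance. These arguments rely on the base measure being one-dimensional. For base measures on $\mathbb R^d$ we know only of special families of examples, such as those in Letac and Piccioni (2018), and of no general existence theorem.

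We prove three results for the Pitman–Yor process with parameters $\sigma\in[0,1)$ and $\theta\ge0$. All are expressed through $\tau=\sigma+\theta$.

1. *Existence* (Theorem 3.2). In every dimension, every approximately log-concave density is attained for all sufficiently small $\tau$. This class contains the log-concave densities and the positive Lipschitz densities on convex bodies, and it is weakly dense among all laws. We also locate the first value of $\tau\le1$ at which existence fails. For log-concave targets the location is exact up to a factor polynomial in $d$.
2. *A sharp threshold* (Theorem 3.7). For large $d$, all log-concave densities are attained if $\tau\le(1-\varepsilon)d\,2^{-d-1}$. No uniform density on a centrally symmetric convex body is attained if $\tau\ge(1+\varepsilon)d\,2^{-d-1}$.
3. *A forbidden range* (Theorem 3.9). For large $d$, no log-concave density is attained if $e^{-cd}\le\tau\le cd$.

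We do not invert transforms through boundary values, because in several variables this gives no handle on positivity. Instead we use a symmetry of the Markov–Krein identity: formally, $P_0$ is the mean distribution of a Pitman–Yor process with base measure $Q$ and negative parameters $(-\theta,-\sigma)$. We construct this object as a signed measure by a contraction argument. We then expand it as though a sample of size $2d+2$ had been observed, in analogy with the posterior calculus of Pitman (1996) and James (2005). Every term of the expansion can be compared pointwise with $Q$, which yields positivity.

Section 2 collects the transform identities. Section 3 contains the main results, and Section 4 applies them to mixtures.

## 2. Pitman–Yor processes and random means

### 2.1. The priors

Throughout, $0\le\sigma<1$, $\theta\ge0$ and $\tau:=\sigma+\theta>0$. The Pitman–Yor process (Pitman and Yor, 1997) is (1) with $\omega_i=\beta_i\prod_{l<i}(1-\beta_l)$, for independent $\beta_i\sim\mathrm{beta}(1-\sigma,\theta+i\sigma)$. It is the Dirichlet process when $\sigma=0$ and the normalized stable process when $\theta=0$.

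Let $\mathbb M_{\sigma,\theta}$ be the set of laws of $M=M(\tilde P)$, as $P_0$ ranges over the probability measures on $\mathbb R^d$ for which the series converges absolutely almost surely. This set is invariant under affine maps. Splitting off the first atom gives

$$M=\omega_1Z_1+(1-\omega_1)Y,\qquad \omega_1\sim\mathrm{beta}(1-\sigma,\tau), \tag{2}$$

with $\omega_1,Z_1,Y$ independent, and $Y\overset d=M$ if $\sigma=0$. Hence $P_0$ has every moment that $M$ has, and its support is contained in that of $M$.

### 2.2. Transforms

Write $\mu[f]=\int f\,d\mu$. For $s>0$ and $\xi\in\mathbb R^d$ put $\ell(x)=s-\mathrm i\langle\xi,x\rangle$, and take principal branches of powers and logarithms. For fixed $\lambda>0$,

$$\Gamma(\lambda)\,\mu[\ell^{-\lambda}]=\int_0^\infty e^{-st}t^{\lambda-1}\hat\mu(t\xi)\,dt.$$

Thus $\mu[\ell^{-\lambda}]$, known for each $\xi$ and all large $s$, determines a finite signed measure $\mu$. We also use the classical formula (Carlson, 1977)

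$$\mathbb E\Big[\Big(\sum_iW_iz_i\Big)^{-\sum_i\alpha_i}\Big]=\prod_iz_i^{-\alpha_i},\qquad W\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_j),\quad \operatorname{Re}z_i>0. \tag{3}$$

Suppose that $P_0$ has a finite first moment and $M\sim Q$. The Markov–Krein identities of Cifarelli and Regazzini (1990) and Tsilevich (1999) state that

$$Q[\ell^{-\theta}]=P_0[\ell^\sigma]^{-\theta/\sigma},\qquad Q[\ell^{-\theta}]=e^{-\theta P_0[\log\ell]},\qquad e^{\sigma Q[\log\ell]}=P_0[\ell^\sigma],$$

for $\sigma\theta>0$, $\sigma=0$ and $\theta=0$, respectively. They are usually stated for real arguments, and the present form follows by analytic continuation and truncation. Differentiating in $s$ gives, in all three cases,

$$P_0[\ell^{\sigma-1}]\;Q[\ell^{-\theta}]=P_0[\ell^\sigma]\;Q[\ell^{-\theta-1}]. \tag{4}$$

**LEMMA 2.1.** *Let $Q$ be a probability measure with finite first moment. At most one signed measure $P_0$ with total mass one and finite first moment satisfies (4). We have $Q\in\mathbb M_{\sigma,\theta}$ if and only if this measure exists and is nonnegative, and it is then the unique base measure.*

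PROOF. If $\sigma=0$, (4) determines $P_0[\ell^{-1}]$ for large $s$. If $\sigma>0$, it determines the logarithmic derivative of $P_0[\ell^\sigma]$. Since $P_0[\ell^\sigma]\sim s^\sigma$ as $s\to\infty$, it determines $P_0[\ell^\sigma]$, and then $P_0[\ell^{\sigma-1}]$. This proves uniqueness. The same argument shows that $P_0$ determines $Q$ through (4). So a nonnegative solution $P_0$ has mean distribution $Q$. Conversely, any base measure for $Q$ has a finite first moment and satisfies (4). □

### 2.3. Beta mixtures with a negative parameter

For finite signed or complex measures and $u\in[0,1]$, let $\mu\oplus_u\nu$ be the image of $\mu\otimes\nu$ under $(z,y)\mapsto uz+(1-u)y$. Put

$$\nabla_u^\mu\nu=\mu(\mathbb R^d)\,\nu-\mu\oplus_u\nu .$$

For $0\le a<1$ and $b\ge1$ define, on $(0,1)$,

$$m_{a,b}(du)=\frac{a\,\Gamma(b-a)}{\Gamma(1-a)\Gamma(b)}\,u^{-1-a}(1-u)^{b-1}\,du\ \le\ a\,u^{-1-a}(1-u)^{b-1}\,du, \tag{5}$$

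and set

$$T^\mu_{a,b}\nu=\nu+\int_0^1\nabla_u^\mu\nu\;m_{a,b}(du). \tag{6}$$

**LEMMA 2.2.** *Let $\mu$ have total mass one, let $\mu$ and $\nu$ have finite first moments, and let the integral in (6) converge absolutely in total variation. Then*

$$(T^\mu_{a,b}\nu)[\ell^{a-b}]=\mu[\ell^a]\;\nu[\ell^{-b}].$$

PROOF. For $z,y$ in the right half-plane,

$$z^ay^{-b}=y^{a-b}+\int_0^1\big\{y^{a-b}-(uz+(1-u)y)^{a-b}\big\}\,m_{a,b}(du).$$

Indeed, for $a<0$ the measure $-m_{a,b}$ is the $\mathrm{beta}(-a,b)$ law and this is (3), while both sides are holomorphic in $\operatorname{Re}a<1$. Now integrate with respect to $\mu\otimes\nu$. Fubini's theorem applies because the expression in braces is $O(u|z-y|)$ when $\operatorname{Re}z=\operatorname{Re}y=s$. □

## 3. Attainable distributions of the mean

Let $L\ge0$. We call a law $Q$ on $\mathbb R^d$ *$L$-log-concave* if it has a bounded density $q$ such that

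$$q(uz+(1-u)y)\ \ge\ e^{-Lu(1-u)}\,q(z)^u\,q(y)^{1-u},\qquad y,z\in\mathbb R^d,\ 0<u<1. \tag{7}$$

A *log-concave* law will always mean the case $L=0$, so it has a density on $\mathbb R^d$.

**REMARK 3.1.** If $q$ vanishes outside a convex body $B$ and $\log q$ is $\lambda$-Lipschitz on $B$, then (7) holds with $L=2\lambda\operatorname{diam}B$. If $\log q(x)+|x|^2/2$ is $\lambda$-Lipschitz on $\mathbb R^d$, it holds with $L=2\lambda^2$. By affine invariance, this covers all Gaussian location mixtures with compactly supported mixing law, and these are weakly dense. Laws with polynomial tails are not covered.

### 3.1. Existence of the base measure

Let $\Lambda(Q)\ge1$ be the smallest constant such that

$$\int_0^1Q\oplus_uQ\,du\ \le\ \Lambda(Q)\,Q.$$

The left-hand side is the law of a uniform point on the chord joining two independent draws from $Q$. Define also

$$\tau^*(Q)=\sup\{t\in[0,1]:\ Q\in\mathbb M_{\sigma,\theta}\text{ whenever }0<\sigma+\theta\le t\}.$$

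**THEOREM 3.2.** *There is an absolute constant $c$ with the following property. If $Q$ is an $L$-log-concave law on $\mathbb R^d$ and $C=(2de^L)^c$, then $\Lambda(Q)\le e^L2^d$ and*

$$\frac1{C\,\Lambda(Q)}\ \le\ \tau^*(Q)\ \le\ \frac C{\Lambda(Q)}.$$

*When $\sigma+\theta\le1/(C\Lambda(Q))$, the base measure $P_0$ is unique, absolutely continuous and carried by $\{q>0\}$, and $P_0\ge Q/2$.*

The proof has three ingredients: estimates in a suitable space of measures, the construction of a signed solution of (4), and a lower bound for that solution. Until the end of Section 3.2, $C$ denotes a quantity that may change from line to line and is bounded by $(2de^L)^c$ for some absolute $c$. We set

$$n=2d+2,\qquad \Lambda=\Lambda(Q),\qquad D=\{q>0\},\qquad V=\log\frac{\sup q}{q}\ \text{ on }D.$$

The set $D$ is convex, $\inf V=0$, and

$$V(uz+(1-u)y)\le uV(z)+(1-u)V(y)+Lu(1-u). \tag{8}$$

Let $\mathscr B$ be the Banach space of complex measures on $D$ with finite norm

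$$\|\mu\|=\sup_{0\le v<1}(1-v)^{d+1}\|\mu\|_v,\qquad \|\mu\|_v=\int e^{vV}d|\mu|.$$

Taking $v=1/n$ shows that $\int(1+V)\,d|\mu|\le C\|\mu\|$. For $z\in D$ and $0\le u<1$ put

$$Q^{z,u}=\delta_z\oplus_uQ,\qquad K(z,u)=(1-u)^{-d}e^{u(V(z)+L)}.$$

The function $K(z,\cdot)$ is increasing and convex, with $K(z,0)=1$.

**LEMMA 3.3.** *Let $\mu,\nu\in\mathscr B$, $z\in D$ and $0\le t\le u<1$.*

(i) $\|Q\|\le e^L$ *and* $\|\mu\oplus_u\nu\|\le e^L\|\mu\|\|\nu\|$.

(ii) $Q^{z,u}\le K(z,u)\,Q$, *pointwise for the densities, and* $\|Q^{z,u}-Q\|\le3e^L(K(z,u)-1)$.

(iii) $|\mu|\oplus_uQ\le e^L(1-u)^{1-n}\|\mu\|\,Q$ *and* $\int(K(z,u)-1)\,|\mu|(dz)\le Cu(1-u)^{1-n}\|\mu\|$.

(iv) $\|\mu\oplus_uQ-\mu\oplus_tQ\|\le C(u-t)(1-t)^{-2}\|\mu\|$.

(v) *If $M_1,\dots,M_j$ are i.i.d. from $Q$ and $w_1,\dots,w_j>0$ sum to one, the law of $\sum_iw_iM_i$ is at most $e^{(j-1)L}j^d\,Q$.*

PROOF. (i) By (8), $e^{-(1-v)V(z)}\le e^{L+V(y)}e^{-V((1-v)z+vy)}$. Integrate in $z$ and let $V(y)\to0$ to get

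$$\|Q\|_v\le e^L(1-v)^{-d}. \tag{9}$$

Again by (8), $\|\mu\oplus_u\nu\|_v\le e^L\|\mu\|_{vu}\|\nu\|_{v(1-u)}$. The second claim follows, since $(1-vu)(1-v(1-u))\ge1-v$.

(ii) Write $K=K(z,u)$. The density $q'$ of $Q^{z,u}$ at $uz+(1-u)y$ is $(1-u)^{-d}q(y)$, so $q'\le Kq$ by (8). Hence $\int q^{-v}(q'-q)_+\le(K-1)\int q^{1-v}$. By concavity of $x^{1-v}$,

$$(1-v)\int q^{-v}(q-q')_+\le\int\big(q^{1-v}-q'^{\,1-v}\big)_+\le\int\big(Kq^{1-v}-q'^{\,1-v}\big).$$

Since $\int q'^{\,1-v}=(1-u)^{dv}\int q^{1-v}\ge K^{-1}\int q^{1-v}$, the last expression is at most $2(K-1)\int q^{1-v}$. Thus $\|Q^{z,u}-Q\|_v\le3(K-1)\|Q\|_v/(1-v)$, and (9) applies.

(iii) We have $\int K(z,u)|\mu|(dz)\le e^L(1-u)^{-2d-1}\|\mu\|$. This gives the first bound, and the second for $u\ge1/n$. For $u<1/n$, convexity gives $K(z,u)-1\le nuK(z,1/n)$.

(iv) Let $r=(u-t)/(1-t)$ and $r_0=(1-t)/n$. If $r\ge r_0$, the claim follows from (i). Otherwise write

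$$\mu\oplus_uQ-\mu\oplus_tQ=\int\delta_z\oplus_t(Q^{z,r}-Q)\,\mu(dz).$$

By (ii) and convexity, the $\|\cdot\|_v$ norm of this measure is at most

$$3e^{2L}\,(1-v(1-t))^{-d-1}\,\frac r{r_0}\int e^{vtV(z)}K(z,r_0)\,|\mu|(dz).$$

As $r_0\le(1-vt)/n$, the integral is at most $e^{L+1}(1-vt)^{-d-1}\|\mu\|$. Conclude as in (i).

(v) Iterating (7) gives $\prod_iq(z_i)^{w_i}\le e^{(j-1)L}q(\sum_iw_iz_i)$. The density of $\sum_iw_iM_i$ is therefore at most $e^{(j-1)L}\,q\cdot(g_1*\dots*g_j)$, where $g_i=w_i^{-d}q(\cdot/w_i)^{1-w_i}$. By Young's inequality,

$$\|g_1*\dots*g_j\|_\infty\le\prod_i\|g_i\|_{L^{1/(1-w_i)}}=\prod_iw_i^{-dw_i}\le j^d. \qquad\square$$

Part (v) gives $\Lambda\le e^L2^d$, and part (ii) gives

$$Q^{z,r(z)}\le2Q,\qquad r(z):=\frac1{4(d+L+V(z))}. \tag{10}$$

Choose a centred ball of radius $R$ with $Q$-mass at least $3/4$. By (10) it contains both $y$ and $r(z)z+(1-r(z))y$ for some $y$. Hence $|z|\le2R/r(z)$, and every element of $\mathscr B$ has a finite first moment.

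For $\theta\le1$ put $G_i=Q[\ell^{-i-\theta}]$. Let $H=G_0^{-1/\theta}$ if $\theta>0$, and $H=\exp Q[\log\ell]$ if $\theta=0$. Then $H$ takes values in the right half-plane, $H\sim s$ as $s\to\infty$, and

$$H^\theta G_0=1,\qquad \partial_sH^a=aH^{a+\theta}G_1,\qquad \partial_sG_i=-(i+\theta)G_{i+1}. \tag{11}$$

**PROPOSITION 3.4.** *There is $\varrho\in[1/C,1/8]$ such that, for $a,\theta\in[0,\varrho]$, there exists an absolutely continuous signed measure $R_a\in\mathscr B$ of total mass one with $\|R_a-Q\|\le\min\{1,C(a+\theta)\}$ and*

$$R_a[\ell^a]=H^a,\qquad R_a[\ell^{a-1}]=H^{a+\theta}G_1. \tag{12}$$

*In particular, $R_\sigma$ solves (4). The map $\theta\mapsto R_0$ extends holomorphically to the complex disc $|\theta|<\varrho$, with $\|R_0-Q\|\le1$ there.*

PROOF. Lemma 3.3(iv) gives $\|\nabla^\nu_uQ\|\le Cu\|\nu\|$. Part (i) then gives $\|\nabla_t^\mu\nabla_u^\nu Q\|\le Cu\|\mu\|\|\nu\|$. For a second bound, let $u'=u(1-t)$ and $t'=t/(1-u')$. Then $\mu\oplus_t(\nu\oplus_uQ)=\nu\oplus_{u'}(\mu\oplus_{t'}Q)$, so

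$$\nabla_t^\mu\nabla_u^\nu Q=\nu(D)\nabla_t^\mu Q-\mu(D)\big(\nu\oplus_uQ-\nu\oplus_{u'}Q\big)-\nu\oplus_{u'}\nabla^\mu_{t'}Q .$$

By (i) and (iv), this has norm at most $Ct(1-u)^{-2}\|\mu\|\|\nu\|$. A geometric mean of the two bounds yields

$$\|\nabla_t^\mu\nabla_u^\nu Q\|\le C\,t^{1/4}u^{3/4}(1-u)^{-1/2}\|\mu\|\|\nu\|. \tag{13}$$

For $a,\theta\le1/8$ define $\Psi_a(\mu,\nu)=T^\mu_{a,1}T^\nu_{\theta,1+\theta}Q$. By (5) and (13), $\Psi_a(\mu,\nu)-Q$ is the sum of a linear map of $\mu$, a linear map of $\nu$ and a bilinear map. Their norms are at most $Ca$, $C\theta$ and $Ca\theta$, and their values are absolutely continuous with total mass zero.

Let $\mathcal U=\{\mu\in\mathscr B:\mu(D)=1,\ \|\mu-Q\|\le1\}$. For a suitable $\varrho\ge1/C$ and $a,\theta\le\varrho$, the map $\Psi_a$ sends $\mathcal U^2$ into $\mathcal U$ and is $1/4$-Lipschitz in each argument. Let $\nu$ be the fixed point of $\nu\mapsto\Psi_\theta(\nu,\nu)$, and let $R_a$ be the fixed point of $\mu\mapsto\Psi_a(\mu,\nu)$. Both are limits of iterations started at $Q$, hence real, and the stated norm bound holds.

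Put $\phi=\nu[\ell^\theta]$. Lemma 2.2, applied twice, gives $\nu[\ell^{\theta-1}]=\phi^2G_1$. For $\theta>0$ and large $s$, it follows that $\partial_s(1/\phi)=-\theta G_1=\partial_sG_0$. Both $1/\phi$ and $G_0$ vanish at infinity, so $\phi=H^\theta$ for large $s$, and then for all $s$ by analyticity. For $\theta=0$ this equality is trivial.

Lemma 2.2 now gives $R_a[\ell^{a-1}]=R_a[\ell^a]H^\theta G_1$. By (11), $R_a[\ell^a]/H^a$ is constant in $s$. Its limit at infinity is one, which proves (12).

For complex $|\theta|\le1/8$, the densities of $m_{\theta,1}$ and $m_{\theta,1+\theta}$ are holomorphic in $\theta$ and bounded in modulus by $2|\theta|u^{-9/8}(1-u)^{-1/8}$. The same estimates therefore hold, and we choose $\varrho$ to cover this case too. The iterates defining $\nu$ are holomorphic in $\theta$ and converge uniformly. So $\nu$ and $R_0=T^\nu_{\theta,1+\theta}Q$ are holomorphic. □

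The main step is to bound $R_\sigma$ from below. Put

$$\chi(u)=\min\Big\{n,\frac1{2u(1-u)}\Big\},\qquad \Delta_j=\min\{(2n\Lambda)^{j-1},\,e^{(j-1)L}j^d\},\qquad S=\sum_{j=3}^n(n\tau)^{j-1}\Delta_j .$$

**PROPOSITION 3.5.** *There is $C_0\in[1,C]$ such that, if $C_0\tau\le1$, $\tau\Lambda\le1$ and $S\le1$, then*

$$R_\sigma\ \ge\ (1-C_0\tau-2S)\,Q-\tau\int_0^1\chi(u)\,Q\oplus_uQ\,du. \tag{14}$$

PROOF. We take $C_0$ large enough that $n\tau\le\min\{\varrho,1/(2n)\}$, and enlarge it below as needed.

*Step 1: expansion over partitions.* Apply $(-\partial_s)^{n-1}$ to $R_\sigma[\ell^{\sigma-1}]=H^{\sigma+\theta}G_1$. By (11), each derivative either raises the index of a factor $G_i$ or creates a new factor $G_1$. Induction gives

$$R_\sigma[\ell^{\sigma-n}]=\sum_\pi c_\pi\,H^{\sigma+j\theta}\prod_{i=1}^jG_{n_i},\qquad c_\pi=\frac{\prod_{i=1}^{j-1}(-\sigma-i\theta)\,\prod_{i=1}^j(1+\theta)_{n_i-1}}{(1-\sigma)_{n-1}}.$$

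Here $\pi$ runs over the partitions of $\{1,\dots,n\}$, with $j$ blocks of sizes $n_1,\dots,n_j$, and $(x)_k$ is the rising factorial. The coefficient $c_\pi$ is the sampling formula of Pitman (1995) at the parameters $(-\theta,-\sigma)$.

Let $Q_\pi$ be the law of $\sum_iW_iM_i$, where $W\sim\mathrm{Dir}(n_1+\theta,\dots,n_j+\theta)$ is independent of the i.i.d. $M_i\sim Q$. By (3), $\prod_iG_{n_i}=Q_\pi[\ell^{-n-j\theta}]$. Put $a_j=\sigma+j\theta$ and $T_j=T^{R_{a_j}}_{a_j,\,n+j\theta}$. Lemma 2.2 and (12) give

$$R_\sigma=\sum_\pi c_\pi\,T_jQ_\pi. \tag{15}$$

The convergence required in Lemma 2.2 is verified in Steps 2 and 3.

We record some bounds. For the partition with one block, $c_\pi\ge1$. In general, $|c_\pi|\le2(j-1)!\,\tau^{j-1}\prod_i(n_i-1)!/(n-1)!$. The number of permutations of $n$ elements with $j$ cycles is at most $(n-1)!\binom{n-1}{j-1}$, so

$$\sum_{\pi:\ j\text{ blocks}}|c_\pi|\le2(n\tau)^{j-1}. \tag{16}$$

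For two blocks, the binomial theorem gives

$$\begin{aligned}\sum_{\pi:\ 2\text{ blocks}}|c_\pi|\,Q_\pi&=\frac{\tau\,\Gamma(n+2\theta)}{(1-\sigma)_{n-1}\Gamma(1+\theta)^2}\int_0^1\frac{1-u^n-(1-u)^n}{2\,(u(1-u))^{1-\theta}}\;Q\oplus_uQ\,du\\&\le(1+C\tau)\,\tau\int_0^1\chi(u)\,Q\oplus_uQ\,du.\end{aligned} \tag{17}$$

For $j\ge2$, let $\pi^{(i)}$ be $\pi$ with its $i$th block removed. Then $Q_\pi=\mathbb E[Q\oplus_{W_i}Q_{\pi^{(i)}}]$. The beta parameters of $W_i$ are at least one and sum to at most $2n$, so its density is at most $2n$. Induction and Lemma 3.3(v) give

$$Q_\pi\le\Delta_j\,Q,\qquad Q_\pi\le\Delta_j'\,Q,\quad\text{where }\Delta_j':=2n\Lambda\Delta_{j-1}. \tag{18}$$

*Step 2: one block.* We show that $T_1Q\ge(1-C\tau)Q$. Write $\mu=R_\tau$ and $m=m_{\tau,n+\theta}$. The factor $(1-u)^{n-1}$ in $m$ cancels the singularity in Lemma 3.3(iii), which is the reason for our choice of $n$. Thus

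$$\iint(K(z,u)-1)\,(Q+|\mu|)(dz)\,m(du)\le C\tau. \tag{19}$$

Fix $x\in D$. Let $\rho_{z,u}\in[0,K(z,u)]$ be the density of $Q^{z,u}$ at $x$ divided by $q(x)$, and put

$$A(z)=\int_0^1(1-\rho_{z,u})_+\,m(du).$$

By Lemma 3.3(ii) and (19), the integral defining $T_1Q$ converges absolutely, and $A$ is $(Q+|\mu|)$-integrable for $Q$-almost every $x$. At such $x$,

$$\frac{d(T_1Q)}{dQ}(x)\ge1-C\tau+\mu[A]. \tag{20}$$

The function $A$ can be very large, for instance when $x$ is near the boundary of $D$, and $\mu$ is signed. We claim that nevertheless

$$A(z)\le C\,(1+V(z))\,(1+Q[A]),\qquad z\in D. \tag{21}$$

Since $\|\mu-Q\|\le C\tau$, this implies $\mu[A]\ge Q[A]-C\tau(1+Q[A])\ge-C\tau$, which completes the step.

To prove (21), let $r=r(z)$ be as in (10), and for $y\in D$ put $\bar y=rz+(1-r)y$. For $0<t<1$,

$$Q^{\bar y,t}=\delta_z\oplus_{rt}Q^{y,t'},\qquad t'=\frac{(1-r)t}{1-rt}\le t.$$

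Lemma 3.3(ii) gives $\rho_{\bar y,t}\le K(y,t)\rho_{z,rt}$, and hence

$$(1-\rho_{z,rt})_+\le(1-\rho_{\bar y,t})_++K(y,t)-1.$$

When $y\sim Q$, the law of $\bar y$ is at most $2Q$. Integrating with respect to $Q(dy)\,m(dt)$ and using (19), we obtain

$$\int_0^1(1-\rho_{z,rt})_+\,m(dt)\le2Q[A]+C\tau.$$

Under the substitution $u=rt$ with $t\le1/n$, we have $m(du)\le4r^{-1}m(dt)$. Also $m((r/n,1))\le(n/r)^\tau\le n/r$. Therefore $A(z)\le n/r+4(2Q[A]+C\tau)/r$, which is (21).

*Step 3: several blocks.* Let $j\ge2$ and $K=K(z,u)$. We claim that

$$|Q_\pi-\delta_z\oplus_uQ_\pi|\le C\Delta_j'\,u^{1/n}\Big(1+\frac{K-1}u\Big)Q. \tag{22}$$

The measure $\delta_z\oplus_uQ_\pi$ is the law of $\sum_iW_iM_i'$ with i.i.d. $M_i'\sim Q^{z,u}$, so it is at most $K^jQ_\pi$. By (18) it is also at most $\Delta_j'KQ$. Hence

$$\delta_z\oplus_uQ_\pi-Q_\pi\le\Delta_j'\min\{K^j-1,K\}\,Q\le2j\Delta_j'(K-1)\,Q.$$

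For the opposite inequality put $\eta=u^{1/n}$. If $\eta>1/n$, the bound $Q_\pi\le\Delta_j'Q$ suffices. Otherwise let $N=(Q-Q^{z,u})_+$. Telescoping $Q^{\otimes j}-(Q-N)^{\otimes j}$ gives

$$Q_\pi-\delta_z\oplus_uQ_\pi\le\sum_{i=1}^j\mathbb E\big[N\oplus_{W_i}Q_{\pi^{(i)}}\big]\le2nj\,\Delta_{j-1}\int_0^1N\oplus_vQ\,dv.$$

For $v\le1-\eta$, parts (ii) and (iii) of Lemma 3.3 give $N\oplus_vQ\le C\eta^{1-n}(K-1)Q$, and $\eta^{1-n}=\eta/u$. For $v>1-\eta$, part (iii) gives $N\oplus_vQ\le Q\oplus_{1-v}Q\le CQ$. This proves (22).

Integrate (22) with respect to $|R_{a_j}|(dz)$ and $m_{a_j,n+j\theta}(du)$. By Lemma 3.3(iii) and $a_j\le n\tau\le1/(2n)$, the integral defining $T_jQ_\pi$ converges absolutely and

$$|T_jQ_\pi-Q_\pi|\le C\tau\Lambda\,\Delta_{j-1}\,Q. \tag{23}$$

*Step 4: summation.* In (15), replace $T_jQ_\pi$ by $Q_\pi$ for all $j\ge2$. By (16) and (23), the total error is at most

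$$C\tau\cdot\tau\Lambda\,(1+n\tau\Delta_2+S)\,Q\le C\tau\,Q.$$

The term with one block is at least $(1-C\tau)Q$. The terms with three or more blocks contribute at least $-2SQ$, by (16) and (18). The terms with two blocks are bounded by (17), in which the factor $1+C\tau$ costs at most $C\tau\cdot n\tau\Lambda\,Q$. This gives (14). □

PROOF OF THEOREM 3.2. Suppose that $\tau\Lambda\le1/(8C_0n^2)$. Then $S\le\sum_{i\ge2}(2n^2\tau\Lambda)^i\le1/12$ and $C_0\tau\le1/8$. The last term in (14) is at most $n\tau\Lambda Q\le Q/8$. Hence $R_\sigma\ge Q/2$, and Lemma 2.1 shows that $R_\sigma$ is the base measure. This proves the lower bound and the assertions on $P_0$.

For the upper bound, fix a Borel set $F$ with $Q(F)>0$ and define

$$g(\theta)=\frac{\theta}{Q(F)}\int_0^{1/2}(R_0\oplus_uQ)(F)\,du,\qquad|\theta|<\varrho.$$

By Proposition 3.4 and Lemma 3.3(iii), $g$ is holomorphic and $|g|\le2e^{2L}4^d$. Moreover,

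$$g'(0)=\frac1{2Q(F)}\int_0^1(Q\oplus_uQ)(F)\,du.$$

Let $t_0=\min\{\tau^*(Q),\varrho/2\}$. For $0<\theta<t_0$ we have $Q\in\mathbb M_{0,\theta}$, and Lemma 2.1 identifies the base measure as $R_0$. Then (2) reads $Q=\theta\int_0^1(1-u)^{\theta-1}R_0\oplus_uQ\,du$, so $0\le g(\theta)\le1$.

By Cauchy's estimates, the Taylor polynomial of $g$ of degree $k=\lceil2d+3L+1\rceil$ is within $1$ of $g$ on $|\theta|\le\varrho/2$. It is therefore bounded by $2$ on $[0,t_0]$. Markov's inequality states that a polynomial of degree $k$ bounded by one on an interval of length $t_0$ has derivative bounded by $2k^2/t_0$ there. Thus $g'(0)\le4k^2/t_0$. Taking the supremum over $F$ gives $\Lambda\le8k^2/t_0\le16k^2/(\varrho\,\tau^*(Q))$. □

The proof is constructive, since the iterations defining $R_\sigma$ converge geometrically in total variation.

EXAMPLE (Gaussian case). If $Q$ is standard Gaussian, $Q\oplus_uQ$ is centred Gaussian with covariance $(u^2+(1-u)^2)I$. The density ratio is largest at the origin, so

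$$\Lambda(Q)=\int_0^1(u^2+(1-u)^2)^{-d/2}\,du\sim2^{d/2}\sqrt{\pi/(2d)}.$$

Hence $\tau^*(Q)$ equals $2^{-d/2}$ up to a factor polynomial in $d$.

**COROLLARY 3.6.** *Let $M$ have an $L$-log-concave law $Q$ on $\mathbb R^d$, and let $\gamma_\theta$ be an independent gamma variable with shape $\theta<\tau^*(Q)$. Then $(\gamma_\theta,\gamma_\theta M)$ is infinitely divisible in $\mathbb R^{d+1}$.*

PROOF. Let $P_0$ be the Dirichlet base measure of $Q$, and let $\tilde\mu$ be the gamma completely random measure with parameter $\theta P_0$. Its total mass is independent of its normalization, which is a Dirichlet process. So $(\gamma_\theta,\gamma_\theta M)\overset d=\int(1,x)\,\tilde\mu(dx)$. □

### 3.2. The threshold for log-concave distributions

For the log-concave class as a whole, the polynomial factor in Theorem 3.2 can be removed.

**THEOREM 3.7.** *For every $\varepsilon\in(0,1)$ there is $d_0$ such that the following hold for $d\ge d_0$.*

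(a) *If $\sigma+\theta\le(1-\varepsilon)\,d\,2^{-d-1}$, then $\mathbb M_{\sigma,\theta}$ contains every log-concave law on $\mathbb R^d$.*

(b) *If $\sigma+\theta\ge(1+\varepsilon)\,d\,2^{-d-1}$, then $\mathbb M_{\sigma,\theta}$ contains the uniform law on no centrally symmetric convex body in $\mathbb R^d$.*

Thus all symmetric convex bodies share the same asymptotic threshold, and their uniform laws are asymptotically the hardest log-concave targets. Part (a) rests on the following inequality for random chords.

**PROPOSITION 3.8.** *As $d\to\infty$, uniformly over log-concave laws $Q$ on $\mathbb R^d$,*

$$\int_0^1\chi(u)\,Q\oplus_uQ\,du\le(1+o(1))\,\frac{2^{d+1}}d\,Q.$$

PROOF. It suffices to compare densities at an interior point of $D$, which we move to the origin. In polar coordinates, the density of the left-hand side at the origin is

$$\int_{S^{d-1}}d\varphi\int_0^\infty\!\!\int_0^\infty q(a\varphi)\,q(-b\varphi)\,(a+b)^{d-2}\chi(u)\,da\,db,\qquad u=\frac a{a+b}.$$

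For fixed $\varphi$, put $g(t)=q(t\varphi)/q(0)$, $I=\int_0^\infty g(a)a^{d-1}da$ and $J=\int_0^\infty g(-b)b^{d-1}db$. Since $q(0)\int(I+J)\,d\varphi=2$, it is enough to prove

$$\int_0^\infty\!\!\int_0^\infty g(a)g(-b)(a+b)^{d-2}\chi(u)\,da\,db\le(1+o(1))\,\frac{2^d}d\,(I+J). \tag{24}$$

Let $\lambda$ be a supergradient of $\log g$ at $0$. Then $g(a)e^{-\lambda a}$ and $g(-b)e^{\lambda b}$ are nonincreasing and bounded by one. Almost everywhere, they are the survival functions of independent variables $A$ and $B$ with values in $[0,\infty]$. Both sides of (24) are then expectations of the same expressions for $g(t)=e^{\lambda t}\mathbf 1_{(-B,A)}(t)$. So we may assume that $g$ has this form, with $A,B$ finite by monotone convergence.

Put $\alpha=\alpha(a)=e^{\lambda a}a^d$ and $\beta=\beta(b)=e^{-\lambda b}b^d$. On $(0,A)\times(0,B)$, the integrand in (24) equals

$$\big(u^u(1-u)^{1-u}\big)^{-d}\,\alpha^u\beta^{1-u}\,\frac{\chi(u)}{(a+b)^2}.$$

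The first factor is at most $2^de^{-2d(u-1/2)^2}$. Let $\Omega$ be the region where $|u-1/2|\le d^{-1/3}$ and $|\log(\alpha/\beta)|\le d^{1/4}$.

Outside $\Omega$, for large $d$, the integrand is at most $n2^de^{-d^{1/4}/4}(\alpha+\beta)(a+b)^{-2}$. Since $\int_0^\infty(a+b)^{-2}db=1/a$, this contributes at most $n2^de^{-d^{1/4}/4}(I+J)$, which is negligible.

On $\Omega$, the integrand is at most $(1+o(1))2^d\sqrt{\alpha\beta}/(2ab)$. Moreover, $|\lambda|(a+b)\le d^{1/4}+d|\log(a/b)|\le6d^{2/3}$ there, so $a\le A':=\min\{A,6d^{2/3}/|\lambda|\}$. On $(0,A']$ we have $a\alpha'(a)/\alpha(a)=(1+o(1))d$. Hence $\alpha(A')\le(1+o(1))\,dI$, and

$$\int_0^{A'}\sqrt{\alpha(a)}\,\frac{da}a=(2+o(1))\frac{\sqrt{\alpha(A')}}d\le(2+o(1))\sqrt{I/d}.$$

The same holds for $\beta$ and $J$. So $\Omega$ contributes at most $(1+o(1))2^{d+1}\sqrt{IJ}/d$, and (24) follows from $2\sqrt{IJ}\le I+J$. □

PROOF OF THEOREM 3.7. (a) Here $L=0$, so $C_0$ is polynomial in $d$ and $C_0\tau\to0$. Since $\chi\ge2$, Proposition 3.8 gives $\tau\Lambda\le1$ for large $d$. Since $j\le3^{(j-1)/2}$ for $j\ge3$,

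$$S\le\sum_{i\ge2}\big(n\tau3^{d/2}\big)^i\to0.$$

Propositions 3.5 and 3.8 give $R_\sigma\ge(\varepsilon-o(1))Q$, uniformly in $Q$, and Lemma 2.1 applies.

(b) Let $Q\in\mathbb M_{\sigma,\theta}$ be uniform on $B=-B$, and let $|\cdot|_B$ be the norm with unit ball $B$. By (2), the base measure $P_0$ is carried by $B$. For $z\in B$, the total variation norm of $Q^{z,u}-Q$ is at most $2du$. So Lemma 2.2 applies to $T^{P_0}_{\sigma,1+\theta}Q$.

Let $U\sim\mathrm{beta}(1-\sigma,\theta)$, with $U=1$ if $\theta=0$. By (3) and Lemma 2.2, the two sides of (4) are the transforms of order $1+\theta-\sigma$ of $\mathbb E[P_0\oplus_UQ]$ and $T^{P_0}_{\sigma,1+\theta}Q$. These measures are therefore equal. Cancelling the common gamma factors, we obtain

$$\int_{(0,1]}(P_0\oplus_uQ-Q)\,\Pi(du)=0, \tag{25}$$

where

$$\Pi(du)=u^{-\sigma}(1-u)^\theta\Big(\frac\sigma u+\frac\theta{1-u}\Big)du+\mathbf 1_{\{\theta=0\}}\delta_1(du).$$

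This $\Pi$ is the measure that governs the regenerative description of the Pitman–Yor weights in Gnedin and Pitman (2005).

Evaluate (25) on $\eta B$ and divide by $Q(\eta B)=\eta^d$. For $u<1$ and $Z\sim P_0$,

$$\eta^{-d}(P_0\oplus_uQ)(\eta B)\ge(1-u)^{-d}\,\mathbb P\big(u|Z|_B+\eta\le1-u\big).$$

The resulting integrand is nonnegative for $u,\eta\le1/3$, and it is always at least $-1$. Fatou's lemma, as $\eta\to0$, gives

$$\int_{(0,\frac12)}\big\{(1-u)^{-d}-1\big\}\Pi(du)+\int_{[\frac12,1)}(1-u)^{-d}\,\mathbb P\Big(|Z|_B<\frac{1-u}u\Big)\Pi(du)\le\Pi([\tfrac12,1])=2^{\sigma-\theta}. \tag{26}$$

On $(0,1/2)$ we have $\Pi(du)\ge2^{\sigma-\theta}\tau(1-u)^{-1}du$. The first integral alone therefore yields, in every dimension,

$$\sigma+\theta\le\frac d{2^d-1-d\log2}. \tag{27}$$

Now consider any sequence of such examples with $d\to\infty$. By (2) and (27), $\mathbb E\big||M|_B-|Z_1|_B\big|\le2\tau=o(1/d)$. Since $\mathbb P(|M|_B\le r)=r^d$, the variable $d(1-|Z|_B)$ converges in law to a standard exponential.

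In (26), keep only the values $u=(1+t/d)/2$ with $|t|\le t_1$, for fixed $t_1$. There $(1-u)^{-d}\sim2^de^t$ and $\Pi(du)\sim\tau\,dt/d$, and for $t>0$ the probability tends to $e^{-2t}$. Hence

$$\limsup_{d\to\infty}\frac{2^d\tau}d\int_{-t_1}^{t_1}e^{-|t|}\,dt\le1.$$

Letting $t_1\to\infty$ gives $\limsup2^{d+1}\tau/d\le1$, which proves (b). □

### 3.3. A forbidden range of parameters

Some log-concave laws, such as the Gaussian, remain attainable beyond the threshold. All of them cease to be attainable while $\sigma+\theta$ is still exponentially small.

**THEOREM 3.9.** *There are absolute constants $c>0$ and $d_0$ such that, if $d\ge d_0$ and $e^{-cd}\le\sigma+\theta\le cd$, then $\mathbb M_{\sigma,\theta}$ contains no law with a log-concave density on $\mathbb R^d$.*

**REMARK 3.10.** Both ends of the range are optimal up to the value of $c$. For the lower end this follows from Theorem 3.7(a). For the upper end, the uniform law on a simplex is a Dirichlet mean distribution for $\theta=d+1$, with base measure uniform on the vertices. In particular, the concentrations at which a given law is attainable need not form an interval.

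PROOF OF THEOREM 3.9. Let $Q\in\mathbb M_{\sigma,\theta}$ be log-concave. By affine invariance, assume that it is centred with identity covariance. The slicing theorem of Klartag and Lehec (2024), which builds on Guan (2024), states that $q(0)^{1/d}$ is then bounded by an absolute constant. Also $\sup q\le e^dq(0)$ (Fradelizi, 1997). From the volume of Euclidean balls, there is an absolute $\eta\in(0,1)$ such that

$$\mathbb P(|M|^2\le\eta d)\le e^{-d}. \tag{28}$$

The base measure is centred with finite second moment, so $\mathbb E[|M|^2\mid\omega]=\mathbb E|Z_1|^2\sum_i\omega_i^2$. Recall that $\mathbb E\sum_i\omega_i^2=(1-\sigma)/(1+\theta)$.

Given $\omega$, draw indices $I_1,I_2,\dots$ independently from $\omega$, and independently of the atoms. Let $A_m$ be the event that the first $m$ indices are distinct. The prediction rule of Pitman (1995) gives

$$\mathbb P(A_m)=\prod_{i=1}^{m-1}\frac{\theta+i\sigma}{\theta+i}\ge\Big(\frac\tau{\theta+m}\Big)^{m-1}$$

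and

$$\mathbb E\Big[\sum_i\omega_i^2\,\Big|\,A_m\Big]=\mathbb P(I_{m+1}=I_{m+2}\mid A_m)=\frac{(1-\sigma)(\theta+2m)}{(\theta+m)(\theta+m+1)}\le\frac{2(1-\sigma)}m.$$

Thus $\mathbb E[|M|^2\mid A_m]\le2d(1+\theta)/m$. Take $m=\lceil4(1+\theta)/\eta\rceil$. Markov's inequality and (28) give $\mathbb P(A_m)\le2e^{-d}$. Since $\theta+m\le c_1(1+\tau)$ for an absolute $c_1\ge1$, we get

$$c_1(1+\tau)\log\frac{c_1(1+\tau)}\tau\ge d-\log2.$$

The left-hand side is at most $2c_1(\log(2c_1)+cd)$ if $e^{-cd}\le\tau\le1$, and at most $2c_1cd\log(2c_1)$ if $1\le\tau\le cd$. For small $c$ and large $d$, this is a contradiction. □

## 4. Application to mixture models

Consider the random density $\tilde f(y)=\int_{\mathbb X}k(y;x)\,\tilde P(dx)$ with respect to a measure $\nu$ on $\mathbb Y$, where $\tilde P$ is a Pitman–Yor process on $\mathbb X$. For $g:\mathbb Y\to\mathbb R^d$, put $h(x)=\int g(y)k(y;x)\,\nu(dy)$. Assume that $\int|g(y)|k(y;x)\,\nu(dy)$ is bounded by a constant multiple of $1+|h(x)|$. Fubini's theorem then gives

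$$\int g\tilde f\,d\nu=\int h\,d\tilde P \tag{29}$$

whenever either side converges absolutely. This reduction is the one used for scalar functionals by Gaffi, Lijoi and Prünster (2025).

**THEOREM 4.1.** *Let $Q$ be $L$-log-concave, and suppose that $h$ has a measurable right inverse $\iota:\{q>0\}\to\mathbb X$.*

(a) *If $\sigma+\theta\le1/(C\Lambda(Q))$, with $C$ as in Theorem 3.2, then the base measure $R_\sigma\circ\iota^{-1}$ gives (29) the law $Q$. The same holds under the hypotheses of Theorem 3.7(a) when $L=0$.*

(b) *For the targets and parameters excluded by Theorem 3.7(b), by (27) or by Theorem 3.9, no choice of base measure and kernel satisfying the integrability assumption gives (29) the law $Q$.*

PROOF. If $\tilde P$ has base measure $P_0$, the right-hand side of (29) is a Pitman–Yor mean with base measure $P_0\circ h^{-1}$. Its law therefore belongs to $\mathbb M_{\sigma,\theta}$, which gives (b). In (a), $P_0\circ h^{-1}=R_\sigma$. □

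EXAMPLE (First two moments). Let $k$ be the univariate Gaussian kernel with mean $m$ and variance $v$, and let $g(y)=(y,y^2)$. Then $h(m,v)=(m,m^2+v)$ is a bijection onto the convex set $\{x_2>x_1^2\}$. Any $L$-log-concave law on this set can be prescribed for the first two moments of $\tilde f$, once $\sigma+\theta$ is small enough. Without the kernel the situation is rigid, since the target must then satisfy the differential constraint of Dolera and Favaro (2026).

EXAMPLE (Margins of a contingency table). Let $\mathbb Y=\{0,1\}^d$, let $k(\cdot;x)$ be the product Bernoulli kernel with $x\in[0,1]^d$, and let $g(y)=y$. Then (29) is the vector of the $d$ marginal probabilities. Independent uniform priors on these margins have the asymptotic threshold $d\,2^{-d-1}$. By (27), already for $d=10$ they require $\sigma+\theta<0.01$.

For fixed $(\sigma,\theta)$ and large $d$, Theorem 3.9 also excludes all independent beta priors with parameters at least one. Such information therefore cannot be encoded in the base measure. It has to be imposed by changing the prior itself, as in the construction of Kessler, Hoff and Dunson (2015).
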